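\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}

\title{A short convergence proof for Frank-Wolfe with stochastic dual averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Shah's theorem that Frank-Wolfe with stochastic dual averaging has expected error $\mathcal{O}(1/k)$. With the origin placed at a minimizer, the proof consists of subtracting two one-line inequalities and summing. It needs no accumulated model of the objective, no descent lemma and no regret bound, and the estimate holds along every sample path. The same inequalities also give the rates of Shah's incremental and distributed variants.
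\end{abstract}

\section{Introduction}

The problem studied in this note is
\begin{equation}\label{prob1}
\min_{x\in\Omega}\ \big\{f(x):=\E_\xi[f(x,\xi)]\big\},
\end{equation}
where $\Omega\subset\R^d$ is convex and compact, $f$ is convex and smooth, and $\xi$ is a random variable with law $P$. We also treat its finite-sum form
\begin{equation}\label{prob2}
\min_{x\in\Omega}\ \Big\{f(x):=\frac1m\sum_{i=1}^m f^i(x)\Big\}.
\end{equation}
Methods of Frank-Wolfe type \cite{frank} access $\Omega$ only by minimizing linear functions over it. Shah \cite{shah} proposed three of them for these problems. The principal one, FW-SDA, minimizes against a weighted average of all the stochastic gradients seen so far. This average is not designed to be an accurate estimate of the current gradient, so the usual argument for inexact gradients does not apply to it directly.

\medskip
\noindent\textbf{Contributions:} The algorithms and the rates below are those of \cite{shah}. Our contribution lies in the proofs.
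\begin{itemize}
\item We prove the main result, \cite[Theorem 1]{shah}, under its original hypotheses and with an explicit constant. After a translation that makes $x^*=0$ and $f(x^*)=0$, we follow the single number
\[
\nu_k=f(x_k)-\ip{g_k}{w_k},
\]
the objective value minus the optimal value of the current linear subproblem. It dominates the error simply because $0\in\Omega$. Its recursion comes from convexity and the definition of the linear subproblem.
\item We derive the incremental and distributed results, \cite[Theorems 3 and 4]{shah}, from the same two inequalities. In the distributed case this also avoids a gap in the original argument (Remark \ref{rem-gap}).
\end{itemize}

\noindent\textbf{Related Work:} With exact gradients, FW-SDA is the primal-dual averaging method of Lan \cite[Algorithm 5 and Theorem 8]{lan}, whose proof is the basis of the one in \cite{shah}. Li, Couti\~no, Giannakis and Leus \cite{li} analyze the same iteration, with shifted step sizes, by estimate sequences. These proofs construct a weighted average of the past linearizations of $f$ and then carry out three tasks. They show that this model yields a lower bound on the optimal value, they compare $f(x_k)$ with the newest linearization through the descent lemma, and they derive a recursion for the minimum of the model. In \cite{shah} the first task is done in expectation, by a separate argument using unbiasedness. Our proof constructs no model. The first task disappears, the second is replaced by plain convexity, and the third takes one line. We do give up the computable optimality certificate that the model provides for exact gradients, but it is not part of Shah's theorem. For the general method of lower models, see \cite{do}.

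Closest in spirit are the analyses based on online learning. Wang, Abernethy and Levy \cite{wal} derive Frank-Wolfe variants, including an incremental one, from regret bounds for the two players of a game defined by the Fenchel conjugate. Mart\'inez-Rubio and Pokutta \cite{mp} give compact lower-model proofs for heavy-ball Frank-Wolfe, and analyze an optimistic variant by combining an online-to-batch conversion with a regret bound. Both of our inequalities have antecedents in this literature. Inequality \eqref{primal} is one step of Cutkosky's anytime online-to-batch conversion \cite[Theorem 1]{cut}; see also \cite{ns,jou}. Inequality \eqref{dual} is the induction step of the be-the-leader lemma \cite{kv}. Those two results, with an estimate of the gradient error, would also prove the theorem. Here their two separate summations are merged into one scalar recursion, and regret never has to be introduced. Our derivation of \eqref{primal} compares the new iterate with a point between the old iterate and $x^*$, a familiar device (see, e.g., \cite{nes13}).

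Distributed dual averaging goes back to Duchi, Agarwal and Wainwright \cite{duchi}. Our treatment uses the idea of gradient tracking \cite{nos}, which Wai et al.\ \cite{wai} employ in a decentralized Frank-Wolfe method.

\section{Background}

This section fixes notation. Section \ref{sec-net} is used only for the distributed algorithm.

\subsection{Frank-Wolfe}
Given a vector $g_k$, a Frank-Wolfe step calls a linear optimization oracle and moves towards its answer:
\[
w_k\in\argmin_{w\in\Omega}\ip{g_k}{w},\qquad x_k=(1-\alpha_k)x_{k-1}+\alpha_kw_k .
\]
Ties may be broken by any measurable rule. The classical method takes $g_k=\nabla f(x_{k-1})$. Throughout, as in the theorems of \cite{shah},
\[
\alpha_k=\frac{2}{k+1},\qquad\text{so that}\qquad k(k+1)(1-\alpha_k)=(k-1)k .
\]

\subsection{Dual Averaging}
Dual averaging \cite{nes09} combines gradient estimates $\nabla_1,\dots,\nabla_k$ into $g_k=\sum_{t=1}^k\beta_t\nabla_t\big/\sum_{t=1}^k\beta_t$. The weights in \cite{shah} are required to satisfy $\alpha_k=\beta_k/\sum_{t=1}^k\beta_t$, as $\beta_k=k$ does. Under this requirement the update reads
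\[
g_k=(1-\alpha_k)g_{k-1}+\alpha_k\nabla_k ,
\]
and we state the algorithms in this form.

\subsection{Distributed Algorithms}\label{sec-net}
There are $m$ agents, and agent $i$ holds $f^i$. They communicate through a nonnegative $m\times m$ matrix $Q=(q_{ij})$.

\medskip
\noindent\textbf{Assumption 1:} $Q$ is doubly stochastic, irreducible and aperiodic.
\medskip

A bold letter $\mb y$ denotes the $m\times d$ array with rows $y^1,\dots,y^m$, measured in the Frobenius norm, and $\bar y$ is the mean of its rows. Let $Q^*=\mb 1\mb 1^T/m$. By the Perron--Frobenius theorem, Assumption 1 implies that $Q^n\to Q^*$ geometrically, so $\kappa:=\sum_{n\ge0}\|Q^n-Q^*\|$ is finite. If $\mb y_0=0$ and $\mb y_k=Q\mb y_{k-1}+\mb b_k$ for $k\ge1$, then, since $Q^*Q=Q^*$,
\begin{equation}\label{mix}
\|\mb y_k-Q^*\mb y_k\|=\Big\|\sum_{t=1}^k(Q^{k-t}-Q^*)\mb b_t\Big\|\le\kappa\max_{t\le k}\|\mb b_t\| .
\end{equation}

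\section{The algorithms}

The standing hypotheses are those of \cite{shah}: the function $f$ in \eqref{prob1}, and each $f^i$ in \eqref{prob2}, is convex and has an $L$-Lipschitz gradient. Let $C_\Omega$ be the diameter of $\Omega$, and let $x^*$ minimize $f$ over $\Omega$.

All three algorithms form their points by linear minimization and convex combination, so they commute with translations. In the proofs we may therefore replace $\Omega$ by $\Omega-x^*$ and $f$ by $f(\cdot+x^*)-f(x^*)$, and assume that
\begin{equation}\label{origin}
x^*=0\in\Omega,\qquad f(0)=0,\qquad \|w\|\le C_\Omega\ \text{ for all }w\in\Omega .
\end{equation}

\subsection{Frank-Wolfe with stochastic dual averaging (FW-SDA)}

The method for \eqref{prob1} is given in Algorithm \ref{alg-sda}.

\begin{algorithm}[H]
\textbf{Initialize:} $x_0,w_0\in\Omega$ and $g_0=0$.

\textbf{For} $k=1,2,\dots$ \textbf{do:}
\begin{enumerate}
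\item $z_{k-1}=(1-\alpha_k)x_{k-1}+\alpha_kw_{k-1}$.
\item Take i.i.d.\ samples $\xi_1,\dots,\xi_{p_k}$ from $P$, independent of the past, and write $\nabla_k(x)=\frac1{p_k}\sum_{j=1}^{p_k}\nabla f(x,\xi_j)$.
\item $g_k=(1-\alpha_k)g_{k-1}+\alpha_k\nabla_k(z_{k-1})$.
\item $w_k\in\argmin_{w\in\Omega}\ip{g_k}{w}$.
\item $x_k=(1-\alpha_k)x_{k-1}+\alpha_kw_k$.
\end{enumerate}
\caption{FW-SDA \cite[Algorithm 3]{shah}}\label{alg-sda}
\end{algorithm}

\begin{thm}\label{thm-main}
Let $\varepsilon_k=\|\nabla_k(z_{k-1})-\nabla f(z_{k-1})\|$. Every run of Algorithm \ref{alg-sda} satisfies, for all $k\ge1$,
\begin{equation}\label{path}
f(x_k)-f(x^*)\le\frac{4LC_\Omega^2}{k+1}+\frac{2C_\Omega}{k(k+1)}\sum_{t=1}^kt\,\varepsilon_t .
\end{equation}
In particular, if the sample sizes ensure that $\E\|\nabla_k(x)-\nabla f(x)\|\le1/k$ for all $x\in\Omega$ and $k\ge1$, then
\[
\E[f(x_k)-f(x^*)]\le\frac{4LC_\Omega^2+2C_\Omega}{k+1}.
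\]
\end{thm}

\begin{proof}
Assume \eqref{origin} and abbreviate $\nabla_k=\nabla_k(z_{k-1})$. Since $x_k-\alpha_kw_k=(1-\alpha_k)x_{k-1}$ and $f(0)=0$, convexity gives
\begin{equation}\label{primal}
f(x_k)-\alpha_k\ip{\nabla f(x_k)}{w_k}\ \le\ f\big((1-\alpha_k)x_{k-1}\big)\ \le\ (1-\alpha_k)f(x_{k-1}).
\end{equation}
Since $w_{k-1}$ minimizes $\ip{g_{k-1}}{\cdot}$ over $\Omega$,
\begin{equation}\label{dual}
\ip{g_k}{w_k}-\alpha_k\ip{\nabla_k}{w_k}\ =\ (1-\alpha_k)\ip{g_{k-1}}{w_k}\ \ge\ (1-\alpha_k)\ip{g_{k-1}}{w_{k-1}}.
\end{equation}
Put $\nu_k=f(x_k)-\ip{g_k}{w_k}$ and subtract \eqref{dual} from \eqref{primal}:
\begin{equation}\label{rec}
\nu_k\le(1-\alpha_k)\nu_{k-1}+\alpha_k\ip{\nabla f(x_k)-\nabla_k}{w_k}.
\end{equation}
The inner product is at most $(LC_\Omega\alpha_k+\varepsilon_k)C_\Omega$, because $x_k-z_{k-1}=\alpha_k(w_k-w_{k-1})$. Multiplying by $k(k+1)$, we get
\[
k(k+1)\nu_k\le(k-1)k\,\nu_{k-1}+4LC_\Omega^2+2C_\Omega k\varepsilon_k .
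\]
Summing bounds $\nu_k$ by the right side of \eqref{path}, and $f(x_k)\le\nu_k$ because $\ip{g_k}{w_k}\le\ip{g_k}{0}=0$. For the last claim take expectations: the samples of step $t$ are independent of $z_{t-1}\in\Omega$, so $\E[t\varepsilon_t]\le1$.
\end{proof}

\begin{rem}
If one stochastic gradient is unbiased with variance at most $\sigma^2$, then any $p_k\ge\sigma^2k^2$ meets the sampling condition. The proof itself does not use unbiasedness.

The constant $4LC_\Omega^2$ can be lowered to the value $2LC_\Omega^2$ found in \cite{lan,shah} if one is willing to use the descent lemma. That lemma and the tangent inequality, both at $z=z_{k-1}$, give
\[
f(x_k)-\ip{\nabla f(z)}{x_k-y}\le f(y)+\tfrac L2\|x_k-z\|^2 .
\]
Use this with $y=(1-\alpha_k)x_{k-1}$ in place of the first inequality of \eqref{primal}. The last term of \eqref{rec} is then replaced by one that is at most $\alpha_kC_\Omega\varepsilon_k+\frac L2\alpha_k^2C_\Omega^2$, and the rest is unchanged.
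\end{rem}

\subsection{Incremental Method}

For \eqref{prob2}, the incremental method refreshes one component gradient per step, in cyclic order. Write $[t]=(t\bmod m)+1$. The start-up phase does not affect the rate, so we leave it arbitrary. As $\alpha_1=1$, we have $x_k\in\Omega$ for all $k\ge2$.

\begin{algorithm}[H]
\textbf{Initialize:} $x_1$ and $d_1,\dots,d_{m-1}$ arbitrary.

\textbf{For} $k=1,2,\dots$ \textbf{do:}
\begin{enumerate}
\item If $k\ge m$, set $d_k=\frac1m\sum_{t=k-m+1}^k\nabla f^{[t]}(x_t)$.
\item $w_k\in\argmin_{w\in\Omega}\ip{d_k}{w}$.
\item $x_{k+1}=(1-\alpha_k)x_k+\alpha_kw_k$.
\end{enumerate}
\caption{Incremental Frank-Wolfe \cite[Algorithm 4]{shah}}\label{alg-inc}
\end{algorithm}

\begin{thm}
The iterates of Algorithm \ref{alg-inc} satisfy $f(x_k)-f(x^*)=\mathcal O(1/k)$.
\end{thm}

\begin{proof}
Assume \eqref{origin} and let $k\ge2m$. For $k-m<t\le k$ we have $\|x_{t+1}-x_t\|\le\alpha_tC_\Omega\le4C_\Omega/k$. Hence $\|\nabla f(x_{k+1})-d_k\|\le4mLC_\Omega/k$. As $\ip{d_k}{w_k}\le0$, this gives $\ip{\nabla f(x_{k+1})}{w_k}\le4mLC_\Omega^2/k$. Apply \eqref{primal} to the step from $x_k$ to $x_{k+1}$ and multiply by $k(k+1)$:
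\[
k(k+1)f(x_{k+1})\le(k-1)k\,f(x_k)+8mLC_\Omega^2 .
\]
Summing from $2m$ to $k$ yields $k(k+1)f(x_{k+1})\le4m^2f(x_{2m})+8mLC_\Omega^2k$.
\end{proof}

\subsection{Dual Averaging in a distributed setting}

In Algorithm \ref{alg-dist}, each agent mixes both its iterate and its averaged gradient with those of its neighbours. We show that each agent is in effect running ordinary dual averaging on estimates of $\nabla f(\bar x_k)$ with error $\mathcal O(1/k)$. The proof of Theorem \ref{thm-main} then applies.

\begin{algorithm}[H]
\textbf{Initialize:} $x_0^i,w_0^i\in\Omega$ and $g_0^i=0$ for all $i$.

\textbf{For} $k=1,2,\dots$ \textbf{do}, at each agent $i$:
\begin{enumerate}
\item $z^i_{k-1}=(1-\alpha_k)x^i_{k-1}+\alpha_kw^i_{k-1}$ and $v^i_k=\nabla f^i(z^i_{k-1})$.
\item $g^i_k=\sum_jq_{ij}\big\{(1-\alpha_k)g^j_{k-1}+\alpha_kv^j_k\big\}$.
\item $w^i_k\in\argmin_{w\in\Omega}\ip{g^i_k}{w}$.
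\item $x^i_k=(1-\alpha_k)\sum_jq_{ij}x^j_{k-1}+\alpha_kw^i_k$.
\end{enumerate}
\caption{Distributed Frank-Wolfe with dual averaging \cite[Algorithm 5]{shah}}\label{alg-dist}
\end{algorithm}

\begin{thm}
Under Assumption 1, the mean iterate of Algorithm \ref{alg-dist} satisfies $f(\bar x_k)-f(x^*)=\mathcal O(1/k)$.
\end{thm}

\begin{proof}
Assume \eqref{origin}. All the points $x^i_k,z^i_k,w^i_k$ lie in $\Omega$. With $A_k=k(k+1)/2$, the updates read
\begin{equation}\label{stack}
A_k\mb x_k=Q(A_{k-1}\mb x_{k-1})+k\mb w_k,\qquad A_k\mb g_k=Q(A_{k-1}\mb g_{k-1}+k\mb v_k).
\end{equation}
Averaging the rows of the first gives $\bar x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_k\bar w_k$. Define $\mb h_k$ by $k\mb h_k=A_k\mb g_k-A_{k-1}\mb g_{k-1}$, that is,
\[
g^i_k=(1-\alpha_k)g^i_{k-1}+\alpha_kh^i_k .
\]

\noindent\textit{Claim:} $h^i_k=\nabla f(\bar x_k)+\mathcal O(1/k)$ for every $i$.

\smallskip
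\noindent\textit{Proof:} Applying \eqref{mix} to $\mb y_k=A_k\mb x_k$ gives $x^i_k-\bar x_k=\mathcal O(1/k)$. The differences $z^i_{k-1}-x^i_{k-1}$ and $\bar x_k-\bar x_{k-1}$ have norm at most $\alpha_kC_\Omega$. By smoothness, therefore,
\begin{equation}\label{v}
v^i_k=\nabla f^i(\bar x_k)+\mathcal O(1/k),\qquad \mb v_k-\mb v_{k-1}=\mathcal O(1/k),\qquad\mb v_k=\mathcal O(1).
\end{equation}
Subtracting consecutive instances of the second equation in \eqref{stack}, we find
\[
k\mb h_k=Q\big((k-1)\mb h_{k-1}\big)+Q\big(k\mb v_k-(k-1)\mb v_{k-1}\big).
\]
With $\mb h_0=\mb v_0=0$, this also holds for $k=1$. The last term is bounded by \eqref{v}, so \eqref{mix} with $\mb y_k=k\mb h_k$ gives $h^i_k-\bar h_k=\mathcal O(1/k)$. Averaging the rows of the second equation in \eqref{stack} gives $\bar h_k=\bar v_k$, which is $\nabla f(\bar x_k)+\mathcal O(1/k)$ by \eqref{v}. This proves the claim.

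\smallskip
Now put $\nu_k=f(\bar x_k)-\frac1m\sum_i\ip{g^i_k}{w^i_k}$, so that $f(\bar x_k)\le\nu_k$. Inequality \eqref{primal} holds for $(\bar x_k,\bar w_k)$, and \eqref{dual} holds at each agent with $h^i_k$ in place of $\nabla_k$. Subtracting the average of the latter from the former,
\[
\nu_k\le(1-\alpha_k)\nu_{k-1}+\frac{\alpha_k}{m}\sum_{i=1}^m\ip{\nabla f(\bar x_k)-h^i_k}{w^i_k}=(1-\alpha_k)\nu_{k-1}+\mathcal O(1/k^2).
\]
Multiplying by $k(k+1)$ and summing gives $\nu_k=\mathcal O(1/k)$.
\end{proof}

\begin{rem}\label{rem-gap}
The proof of \cite[Theorem 4]{shah} uses a recursion in which the vector of the agents' models is carried from step $k-1$ to step $k$ without mixing. By the definition of those models, it should be multiplied by $Q$. The optimality of $w^i_{k-1}$ for agent $i$'s own model then no longer gives the required inequality. Above, the effect of mixing is absorbed into $h^i_k$ and controlled by the claim.
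\end{rem}

\end{document}
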